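# The maximum common edge subgraph problem: A short proof of the star facet theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahiense, Manić, Piva and de Souza associated a polytope with the Maximum Common Edge Subgraph Problem. They proved that their star inequalities define facets when the two stars have different sizes, both at least two, and the inequality is oriented accordingly. We give a short proof of this theorem under its original hypotheses. The same argument gives their two facet theorems for the constraints of the model. Their other two facet theorems, on double stars and on matchings, are false as printed. Under the original size assumptions, we determine exactly when each of them holds.

*Keywords:* Maximum common subgraph problem; Polyhedral combinatorics; Facets

## 1. Introduction

Placing communicating tasks on a network of processors and comparing two molecules both lead to the question of how many edges two graphs can be made to share. The following problem goes back to Bokhari [2].

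**Maximum Common Edge Subgraph Problem (MCES):**

*Given:* connected graphs $G$ and $H$ of the same order $n\ge 2$.

*Find:* a bijection between their vertex sets that carries as many edges of $G$ as possible onto edges of $H$.

Bahiense, Manić, Piva and de Souza [1] gave an integer programming model for MCES and stated five facet theorems for its polytope $P$. We take their star theorem [1, Theorem 5] as the main one. Its proof determines the coefficients class by class, through eighteen numbered equations, and treats the two star inequalities separately. The constraints of the model [1, Theorems 3 and 4] receive two further proofs. We know of no other proofs of these results.

Our proof rests on one observation. Once the centre of a star of $G$ is placed, equality amounts to choosing a maximum matching in a complete bipartite graph. If the two sides differ in size, any one element of the larger side can be left out. This spare element shows both that the coefficients on the support are equal and that the others vanish. The hypothesis of the star theorem ensures that the sides differ in size wherever the centre is placed. One short argument then replaces the three proofs, and it uses only linear algebra and counting.

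We also settle the two remaining facet theorems. The one on double stars [1, Theorem 7], whose facet proof is omitted in [1], and the one on matchings [1, Theorem 8] both need additional hypotheses. We give counterexamples and prove necessary and sufficient conditions under the original size assumptions.

Section 2 recalls the model and earlier work, and Section 3 contains three elementary lemmas. Section 4 proves the star theorem and then treats the other inequalities.

**Basic definitions and notations.** Graphs are finite and simple. We write $N(i)$ for the set of neighbors of a vertex $i$ and $\delta(i)$ for the set of edges at $i$. For $I\subseteq N(i)$, put $iI:=\{ij: j\in I\}$. A set of vertices is *stable* if it contains no edge. For $A\subseteq E_G$ and $B\subseteq E_H$, put $c(A,B):=\sum_{e\in A}\sum_{f\in B}c_{e,f}$.

## 2. Previous polyhedral study

The model of [1], presented earlier in [5], has binary variables $y_{ik}$ for $i\in V_G$, $k\in V_H$, and $c_{e,f}$ for $e\in E_G$, $f\in E_H$. It maximizes $c(E_G,E_H)$ subject to the following constraints, taken over all vertices $i,k$ and edges $ij,kl$ of $G,H$, respectively:

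$$\sum_{u\in V_H}y_{iu}\le 1,\qquad \sum_{x\in V_G}y_{xk}\le 1, \tag{1}$$

$$c(\{ij\},E_H)\le\sum_{u\in V_H}y_{iu},\qquad c(E_G,\{kl\})\le\sum_{x\in V_G}y_{xk}, \tag{2}$$

$$c(\delta(i),\{kl\})\le y_{ik}+y_{il},\qquad c(\{ij\},\delta(k))\le y_{ik}+y_{jk}. \tag{3}$$

A *solution* is a binary vector satisfying (1)–(3), and $P$ is the convex hull of the solutions. Interchanging $G$ and $H$ only permutes the coordinates, so every result below has a *mirror image* that needs no separate proof.

An earlier model, due to Marenco [6], has one edge variable for each edge of $G$. As reported in [1], he showed that the number of preserved edges at $i$ is at most $\sum_u\min\{|N(i)|,|N(u)|\}\,y_{iu}$. The star inequalities were introduced to strengthen this bound. Our inequality (5) is Marenco's bound applied to subgraphs of $G$ and $H$.

Like [1], we use the standard indirect method for facets [7]. Comparing solutions that differ by one deletion or one exchange is also standard, and [1] does so case by case. Propagating equal coefficients by connectivity is familiar from Chvátal's work on stable sets [3]. The matching inequality (9) is an analogue of Edmonds' blossom inequality [4], and the exchange we use for it is the usual one for near-perfect matchings (cf. [8]).

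## 3. Solutions as partial maps

**Lemma 1.** *A solution consists of an injective partial map $\varphi$ from $V_G$ to $V_H$, recorded by $y$, and an arbitrary set of* selected *pairs $(e,f)$ with $\varphi(e)=f$, recorded by $c$. The polytope $P$ is full-dimensional.*

**Proof.** Constraints (1) say that $y$ is an injective partial map. If $c_{e,f}=1$, then (3) sends both ends of $e$ into $f$, so $\varphi(e)=f$. Conversely, if only such pairs are selected, each left side in (2) and (3) is at most $1$, and it vanishes when the right side does.

The origin is a solution. Each unit vector is a difference of two solutions: map a single vertex, or map a single edge with and without selecting it. □

All inequalities considered below have some nonzero coefficient. A solution is *tight* for an inequality if it attains equality. By Lemma 1, a valid inequality with a tight solution defines a facet if and only if every equation

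$$\pi c=\beta y+\gamma \tag{4}$$

satisfied by all tight solutions is a multiple of its own equation. Throughout, $\pi,\beta,\gamma$ are the coefficients of such an equation.

**Lemma 2.** *Suppose that $c_{e,f}$ does not occur in a valid inequality. If some tight solution has $\varphi(e)=f$, then $\pi_{e,f}=0$. If none does, the inequality does not define a facet.*

**Proof.** In the first case, the solution is tight whether or not $(e,f)$ is selected. In the second, all tight solutions satisfy the additional equation $c_{e,f}=0$. □

**Lemma 3.** *Let $X,Y$ be finite sets with $|X|<|Y|$, and let $w:X\times Y\to\mathbb R$. If $\sum_{x\in X}w(x,\sigma(x))$ is the same for all injections $\sigma:X\to Y$, then $w(x,v)$ does not depend on $v$.*

**Proof.** Given $x$ and distinct $v,v'\in Y$, inject $X\setminus\{x\}$ into $Y\setminus\{v,v'\}$. Then send $x$ to $v$ or to $v'$. □

## 4. Valid inequalities and facets of the polytope $P$

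Fix $i\in V_G$ and nonempty sets $I\subseteq N(i)$ and $W\subseteq E_H$. For $u\in V_H$, put

$$N_W(u):=\{v: uv\in W\},\qquad m(u):=\min\{|I|,|N_W(u)|\}.$$

Call $u$ *heavy* if $|N_W(u)|>|I|$ and *light* if $|N_W(u)|<|I|$.

A *fan at $u$* is a solution that maps $i$ to $u$, maps $m(u)$ vertices $j\in I$ into $N_W(u)$, selects the corresponding pairs $(ij,u\varphi(j))$, and maps nothing else. Thus the fans at $u$ correspond to the maximum matchings of the complete bipartite graph with sides $I$ and $N_W(u)$.

**Theorem 1.** *The inequality*

$$c(iI,W)\le\sum_{u\in V_H}m(u)\,y_{iu} \tag{5}$$

*is valid. It defines a facet if the following conditions hold:*

- **(a)** *any two edges of $W$ are joined by a sequence of edges of $W$ in which consecutive edges share a heavy vertex;*
- **(b)** *$|I|=1$, or some edge of $W$ has a light end;*
- **(c)** *every edge of $E_H\setminus W$ has a light end;*
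- **(d)** *$I=N(i)$, or every edge of $W$ has a heavy end.*

**Proof.** If $i$ is unmapped, both sides of (5) vanish. If $\varphi(i)=u$, the left side is the size of a matching between $I$ and $N_W(u)$. Hence (5) is valid and all fans are tight. The solutions leaving $i$ unmapped give, in turn, $\gamma=0$, $\beta_{xu}=0$ for $x\ne i$, and $\pi_{e,f}=0$ for $i\notin e$. Therefore every fan at $u$ satisfies $\pi c=\beta_{iu}$.

Consider the matrix $(\pi_{ij,f})$ with rows $j\in I$ and columns $f\in W$. By Lemma 3, its entry $\pi_{ij,uv}$ is independent of $v\in N_W(u)$ when $u$ is heavy, and independent of $j\in I$ when $u$ is light. So every row is constant by (a), and some column is constant by (b). All entries thus have one value $\alpha$, and $\beta_{iu}=\alpha\,m(u)$ for every $u$.

It remains to show that $\pi_{ij,uv}=0$ when $uv\notin W$ or $j\notin I$. If $uv\notin W$, we may take $u$ light by (c). Then some fan at $u$ avoids $j$, and all of them avoid $v$. If $uv\in W$ and $j\notin I$, we may take $u$ heavy by (d). Then some fan at $u$ avoids $v$, and all of them avoid $j$. In both cases, extend that fan by $j\mapsto v$ and apply Lemma 2. □

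The star theorem follows at once.

**Theorem 2** ([1, Theorem 5]). *Let $i\in V_G$, $k\in V_H$, $I\subseteq N(i)$ and $K\subseteq N(k)$. The inequalities*

$$c(iI,kK)\le\min\{|I|,|K|\}\,y_{ik}+\sum_{p\in K}y_{ip}, \tag{6}$$

$$c(iI,kK)\le\min\{|I|,|K|\}\,y_{ik}+\sum_{p\in I}y_{pk} \tag{7}$$

*are valid. Inequality (6) defines a facet if $2\le|I|<|K|$, and (7) defines a facet if $2\le|K|<|I|$.*

**Proof.** Validity is trivial if $I$ or $K$ is empty. Otherwise (6) is (5) with $W=kK$. If $2\le|I|<|K|$, then $k$ is heavy and every other vertex is light, so (a)–(d) hold. Inequality (7) is the mirror image of (6). □

The constraints of the model are two more instances of (5). This is the only place where we use the connectivity of $G$ and $H$.

**Corollary 3** ([1, Theorems 3 and 4]). *Inequalities (2) and (3) define facets.*

**Proof.** By symmetry, it suffices to treat the first inequality of each pair.

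For (2), take $I=\{j\}$ and $W=E_H$. Then $m\equiv1$, and (b) and (c) are trivial. Every vertex of degree at least two is heavy, so connectivity gives (a), and also (d) if $n\ge3$. If $n=2$, then $I=N(i)$.

For (3), take $I=N(i)$ and $W=\{kl\}$. Then (a) and (d) are trivial. The vertex $k$ is light unless $|I|=1$, which gives (b). All vertices outside $\{k,l\}$ are light, which gives (c). □

This completes the proof of Theorems 3–5 of [1]. We next observe that none of the four conditions can be dropped.

**Theorem 4.** *If one of (a)–(d) fails, then (5) does not define a facet.*

**Proof.** If (a) fails, $W$ splits into two nonempty parts that share no heavy vertex, and (5) is the sum of the inequalities for these parts. If (b) fails, (5) is the sum of the $|I|\ge2$ inequalities for $(\{j\},W)$, $j\in I$. In both cases the summands are valid and are not multiples of (5).

If (c) fails at $f$, take $j\in I$. A tight solution with $\varphi(i)\in f$ maps every edge of $iI$ into $W$. If (d) fails at $f$, take $j\in N(i)\setminus I$. A tight solution with $\varphi(i)\in f$ maps some edge of $iI$ onto $f$. In both cases no tight solution has $\varphi(ij)=f$, and Lemma 2 applies. □

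We turn to double stars. Let $ij\in E_G$ and $kl\in E_H$, and let $I\subseteq N(i)\setminus\{j\}$, $J\subseteq N(j)\setminus\{i\}$, $K\subseteq N(k)\setminus\{l\}$ and $L\subseteq N(l)\setminus\{k\}$. Put

$$A:=\{ij\}\cup iI\cup jJ,\qquad W:=\{kl\}\cup kK\cup lL.$$

Theorem 7 of [1] asserts that inequality (8) below, and likewise its mirror image, defines a facet under the size assumptions alone.

**Theorem 5.** *Suppose that $I,J\neq\emptyset$ and $\max\{|I|,|J|\}<\min\{|K|,|L|\}$. The inequality*

$$c(A,W)-c_{ij,kl}\le |I|(y_{ik}+y_{il})+|J|(y_{jk}+y_{jl})+\sum_{p\in K\cup L}(y_{ip}+y_{jp}) \tag{8}$$

*is valid if and only if $K\cap L=\emptyset$. In that case, it defines a facet if and only if $I\cap J=\emptyset$ and each of $K$ and $L$ is stable.*

*Note.* These conditions always hold in triangle-free graphs. In general, the printed statement fails even if the four sets are assumed disjoint. For example, let $G$ be a path on six vertices with middle edge $ij$ and $|I|=|J|=1$. Let $H$ consist of $W$, with $K,L$ disjoint of size two, and one edge inside $K$.

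**Proof.** Suppose that $p\in K\cap L$, and take $a\in I$. Map $i,j,a$ to $p,k,l$, map $J\setminus\{a\}$ into $K\setminus\{p\}$, and select all possible pairs. The left side of (8) is at least $|J|+2$, while the right side is $|J|+1$.

Now let $K\cap L=\emptyset$, and call the vertices of $K\cup L$ *leaves*. Charge each selected pair $(e,f)$ counted on the left to $i$ if $e\in iI$, to $j$ if $e\in jJ$, and to the end mapped to a leaf if $e=ij$. Then $i$ receives at most $|I|$ charges if $\varphi(i)\in\{k,l\}$, at most one if $\varphi(i)$ is a leaf, and none otherwise. The analogous bound holds for $j$. So (8) is valid, and tight solutions attain both bounds.

A tight solution with $\varphi(ij)=kl$ must map one of $I,J$ into $K$ and the other into $L$. This is impossible if $I\cap J\ne\emptyset$. A tight solution that maps $ij$ to an edge inside $K$ must send both a vertex of $I$ and a vertex of $J$ to $k$. This is impossible if $I\cap J=\emptyset$, and the same reasoning applies to $L$. By Lemma 2, the facet conditions are necessary.

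Assume now that they hold. The solutions leaving $i$ and $j$ unmapped give $\gamma=0$, $\beta_{xu}=0$ for $x\ne i,j$, and $\pi_{e,f}=0$ for $i,j\notin e$. Call the fans for $(i,I,W)$ and $(j,J,W)$ *$i$-fans* and *$j$-fans*. They are tight for (8), and both triples satisfy (a) and (b). The second paragraph of the proof of Theorem 1 therefore applies to each. It shows that the coefficients $\pi_{e,f}$ on $iI\times W$ and all $\beta_{iu}$ are those of (8) times some $\alpha$. The same holds for $j$ with some $\alpha'$.

Let $uv\in W$ with $v$ a leaf. Extend an $i$-fan at $u$ that avoids $v$ by mapping $j\mapsto v$ and selecting $(ij,uv)$. The result is tight, so $\pi_{ij,uv}=\beta_{jv}=\alpha'$. By symmetry $\pi_{ij,uv}=\alpha$, and hence $\alpha=\alpha'$.

By Lemma 2 and symmetry, it remains to find a tight solution with $\varphi(ix)=uv$ for each variable $c_{ix,uv}$ absent from (8).

- *Case $x\notin I\cup\{j\}$.* If $uv\in W$, take $u\in\{k,l\}$. Whether or not $uv\in W$, some $i$-fan at $u$ then avoids $v$. Extend it by $x\mapsto v$.
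- *Case $x=j$.* Here $uv=kl$ or $uv\notin W$. By stability, neither $K\cup\{k\}$ nor $L\cup\{l\}$ contains both $u$ and $v$. Take an $i$-fan at $u$ and a $j$-fan at $v$, neither of which selects a pair involving $kl$. Their domains are disjoint and so are their images. Their sum is the required solution.
- *Case $x\in I$.* Here $uv\notin W$, so we may take $u\notin\{k,l\}$. Map $i\mapsto u$ and $x\mapsto v$. This is tight unless $u$ is a leaf, say $u\in K$. In that event $v\ne k$. Map also $j\mapsto k$, and map $J$ into $(K\cup\{l\})\setminus\{u,v\}$, which has at least $|K|-1\ge|J|$ elements. Selecting the pairs for $ij$ and $jJ$ makes both sides equal to $|J|+1$. □

Finally, Theorem 8 of [1] asserts the following statement without the exception.

**Theorem 6.** *Let $G'$ be an induced subgraph of $G$ on $2p+1\ge3$ vertices that has a Hamiltonian cycle $C$. Let $M$ be a maximal matching of $H$. Then*

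$$c(E_{G'},M)\le p \tag{9}$$

*is valid. If $|M|\ge p+1$, it defines a facet except when all of the following hold: $|M|=p+1$, some edge of $G$ has no end in $G'$, and some edge of $H$ joins two edges of $M$. In the exceptional case it does not define a facet.*

*Note.* The exception occurs already for $n=5$. Let $G$ be a triangle $G'$ with a pendant path of two edges, let $H$ be the path $12345$, and let $M=\{12,34\}$. The gap in [1] is at equation (62), where the added edge must be vertex-disjoint from the edges in use, and not merely different from them.

**Proof.** The edges of $G'$ mapped into $M$ form a matching, so (9) is valid. In the exceptional case, let $e$ and $f$ be the two edges named. A solution with $\varphi(e)=f$ leaves only $p-1$ edges of $M$ available to $G'$. By Lemma 2, (9) is then not a facet.

Assume now that $|M|\ge p+1$ and that we are not in the exceptional case. For $x\in V_{G'}$, let $Q_x$ be the perfect matching of the path $C-x$. Mapping $Q_x$ onto any $p$ edges of $M$, in any order and orientation, and selecting these pairs gives a tight solution. Such a solution can avoid any prescribed vertex of $G$ and any prescribed vertex of $H$. Mapping the former to the latter keeps it tight, so $\beta=0$.

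By Lemma 3 with $X=Q_x$ and $Y=M$, the coefficient $\pi_{e,f}$ is independent of $f\in M$ for every edge $e$ of $C$. For any $ij\in E_{G'}$, let $ii'$ be the edge of $Q_j$ at $i$. Letting $j$ take the place of $i'$ gives $\pi_{ij,f}=\pi_{ii',f}$ for $f\in M$. This equates consecutive edges of $C$, and equates each chord with an edge of $C$. Hence $\pi$ has one value $\alpha$ on $E_{G'}\times M$, and $\gamma=\alpha p$.

By Lemma 2, it remains to find a tight solution with $\varphi(e)=f$ for each $(e,f)\notin E_{G'}\times M$.

- Suppose that $f\in M$ or that $e$ has no end in $G'$. As $G'$ is induced, $e$ has at most one end in $G'$, so some $Q_x$ avoids both ends of $e$. Since the exception is excluded, at least $p$ edges of $M$ are disjoint from $f$. Map $Q_x$ onto $p$ of them and $e$ onto $f$.
- Otherwise $f\notin M$ and $e=ij$ with $i\in V_{G'}$. By maximality, $f=kl$ with $kk'\in M$ for some $k'\ne l$. Choose a $Q_x$ that covers $i$ and avoids $j$. Map it, with $i\mapsto k$, onto $p$ edges of $M$ that include $kk'$ and avoid $l$. Then add $j\mapsto l$. □

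## 5. Concluding remarks

The star inequalities and the constraints (2) and (3) are instances of the single degree bound (5), and Theorems 1 and 4 describe exactly when that bound defines a facet of $P$.

The correction to the matching theorem affects only the strength of (9), which is always valid. The correction to the double star theorem also affects validity: inequality (8) must not be used as a cutting plane when $K\cap L\ne\emptyset$. We have not examined whether this case occurs in the experiments of [1].
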